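\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{hyperref}

\newcommand{\PDL}{\ensuremath{\mathsf{PDL}}}
\newcommand{\MSO}{\ensuremath{\mathsf{MSO}}}
\newcommand{\DLS}{\ensuremath{\textsf{DL-S}^\ast}}
\newcommand{\Atm}{\mathit{Atm}}
\newcommand{\Agt}{\mathit{Agt}}
\newcommand{\here}{\mathsf{h}}
\newcommand{\mv}{\mathsf{m}}
\newcommand{\nv}{\mathsf{n}}
\newcommand{\asc}{\mathsf{asc}}
\newcommand{\desc}{\mathsf{desc}}
\newcommand{\Cay}{\mathrm{Cay}}
\newcommand{\Hor}{\mathit{Hor}}
\newcommand{\Ver}{\mathit{Ver}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\dia}[1]{\langle #1\rangle}
\renewcommand{\phi}{\varphi}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Exploring simply connected spaces:\\
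dynamic logic with one agent is decidable\\ only if they are tree-like}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Dynamic Logic of Space interprets propositional dynamic logic, with atoms for facts and for the positions of agents, on the grid $\Z\times\Z$, where it is undecidable. We ask on which spaces such a logic can be decidable. We consider connected, locally finite graphs that are simply connected (closed walks contract across triangles), and a single atomic program that moves to an arbitrary neighbour. If the valid formulas with one agent are computably enumerable over a class of such spaces, then the class has bounded tree-length. If such a space is one-ended and contains a geodesic line, then satisfiability with one agent is $\Sigma^1_1$-hard. For the Cayley graph of a finitely presented group, with one program per generator and at least one agent, we obtain a dichotomy: satisfiability is decidable if the group is virtually free, and $\Sigma^1_1$-complete otherwise. On these groups, the boundary of decidability for monadic second-order logic is thus already the boundary for dynamic logic. For one-ended almost convex groups we also remove the agent, and show that the seeded domino problem is undecidable.
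\end{abstract}

\section{Introduction}\label{sec:intro}

Logics for multi-agent systems are usually interpreted on abstract transition systems, whereas robots and other situated agents move in a concrete environment. With this in mind, Balbiani, Fern\'andez-Duque and Lorini \cite{BFL} introduced the Dynamic Logic of Space $\DLS$. It is propositional dynamic logic $\PDL$ on the grid $\Z\times\Z$, with atomic facts and with positional atoms stating that a given agent is here. They showed that its valid formulas are not computably enumerable (c.e.), either over all models or over bounded ones, and they recovered decidability by restricting the language. One may instead keep the language and change the space. Many environments, such as irregular triangulated terrains, have no coordinates. The usual undecidability proofs rest on two commuting directions, and do not apply to them.

For monadic second-order logic $\MSO$, the effect of the space is well understood. Seese \cite{Seese} proved that a class of graphs whose $\MSO$ theory (with quantification over sets of edges) is decidable has bounded tree-width. By results of Muller and Schupp \cite{MS} and of Kuske and Lohrey \cite{KL}, the Cayley graph of a finitely generated group has a decidable $\MSO$ theory exactly when the group is virtually free. Much less is known for weaker formalisms. The same boundary was conjectured for the domino problem by Ballier and Stein \cite{BallierStein}, and for its seeded variant by Bitar \cite{Bitar}. It has been confirmed for particular families, including hyperbolic groups \cite{Bartholdi} and groups with a Cayley graph that excludes a minor \cite{EGL}; the general domino conjecture is listed as unproven in \cite{BarbieriBitar}. On the other hand, Bartholdi and Salo \cite{BartholdiSalo} built a group that is not virtually free and has a decidable snake tiling problem. So a fragment of $\MSO$ need not inherit its boundary.

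The aim of the present work is to locate the boundary for dynamic logic. The proofs for $\MSO$ find large grid minors, and then use the logic to say that the paths of the minor close up. This method is not available to us, because our logic is decidable over the class of all spaces, grids included. We replace it by a topological assumption: the space is \emph{simply connected}. For Cayley graphs, up to the choice of generators, this assumption says that the group is finitely presented. Under it we need neither coordinates nor a compass. One agent and the program ``move to some neighbour'' are enough.

Section \ref{sec:space} presents the logic and the two consequences of simple connectivity on which the proofs rely. In Section \ref{sec:high} we show that satisfiability with one agent is $\Sigma^1_1$-hard on every simply connected, one-ended space that contains a geodesic line. Section \ref{sec:classes} gives a modal counterpart of Seese's theorem: over any class of simply connected spaces of unbounded tree-length, the valid formulas with one agent are not c.e., and neither are the agent-free formulas valid in bounded models. In Section \ref{sec:groups} we classify the finitely presented groups. With at least one agent, satisfiability is decidable on the virtually free ones and $\Sigma^1_1$-complete on all the others. Section \ref{sec:agentfree} removes the agent for one-ended almost convex groups, and proves Bitar's conjecture for them. Section \ref{sec:perspectives} discusses the assumptions that remain.

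Several ingredients have earlier sources. Describing a Lipschitz map on a finitely presented group by local rules is due to Cohen \cite{Cohen}. Our parity argument about level sets is of the kind used by Tim\'ar \cite{Timar}. Fundamental groups were used to prove undecidability results about colourings of $\Z^2$ in \cite{GJKS,CGHO}, and logics of connectedness over Euclidean spaces were proved undecidable in \cite{KNPZ}. Coding a grid by the numbers $2^i3^j$ is folklore. The step that we believe to be new is to use the level sets of three height functions to compare the $n$-th, $2n$-th and $3n$-th letters of an infinite word, so that no grid has to be drawn in the space.

\section{Space}\label{sec:space}

\subsection{Syntax}

Let $\Atm$ be a countably infinite set of atomic propositions, $\Agt$ a finite and possibly empty set of agents, and $A$ a finite set of atomic programs. As in \cite{BFL}, programs and formulas are given by
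\begin{align*}
\alpha &::= a \mid \alpha;\alpha \mid \alpha\cup\alpha \mid \alpha^\ast \mid {?\phi}\\
\phi &::= p \mid \here_i \mid \neg\phi \mid \phi\wedge\phi \mid [\alpha]\phi
\end{align*}
with $a\in A$, $p\in\Atm$ and $i\in\Agt$. We write $\dia{\alpha}\phi$ for $\neg[\alpha]\neg\phi$, and $\here$ for the positional atom when there is one agent. The \emph{compass-free} language has a single atomic program $\mv$, read ``stay, or move to a neighbour''.

\subsection{Semantics}

\begin{definition}[Space]
A \emph{space} is a non-empty set $X$ with a reflexive and symmetric relation $\sim$ (adjacency), such that $(X,\sim)$ is connected and every point is adjacent to finitely many points.
\end{definition}

A \emph{walk} is a sequence of points in which consecutive points are adjacent. We write $d$ for the graph distance and $B(o,n)$ for the finite set $\{x: d(o,x)\leq n\}$. A \emph{geodesic line} is a map $\gamma\colon\Z\to X$ with $d(\gamma(s),\gamma(t))=|s-t|$. A space is \emph{one-ended} if the complement of each finite set has exactly one infinite connected component.

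\begin{definition}[Spatial model]
A \emph{model} on $X$ is a pair $M=(\mathcal P,\mathcal V)$ with $\mathcal P\colon\Agt\to X$ and $\mathcal V\colon X\to 2^{\Atm}$. It is \emph{bounded} if $\mathcal V(x)=\emptyset$ for all but finitely many $x$.
\end{definition}

The relation $R_\mv$ is $\sim$. The constructs $;$, $\cup$ and ${}^\ast$ denote composition, union and reflexive transitive closure, and $R_{?\phi}=\{(x,x): M,x\models\phi\}$. Apart from the Boolean clauses, the truth conditions are:
\begin{align*}
M,x\models p &\iff p\in\mathcal V(x),\\
M,x\models \here_i &\iff \mathcal P(i)=x,\\
M,x\models [\alpha]\phi &\iff M,y\models\phi \text{ for all $y$ with } xR_\alpha y.
\end{align*}
Since $X$ is connected, $[\mv^\ast]$ is the universal modality. Satisfiability and validity over a space or a class of spaces have their usual meaning.

A \emph{generating set} $S$ of a group $G$ is always assumed to be finite, to be closed under inverses and to contain $1$. The space $\Cay(G,S)$ has $g\sim g'$ iff $g^{-1}g'\in S$. On it we also consider the logic $\DLS(G,S)$, whose atomic programs are the elements $s\in S$, with $R_s=\{(g,gs):g\in G\}$. Here $\mv$ abbreviates their union. The logic of \cite{BFL} is the case $G=\Z^2$.

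\subsection{Simple connectivity}

\begin{definition}
An \emph{elementary move} on a walk $(x_0,\dots,x_n)$ deletes a point $x_i$ such that $0<i<n$ and $x_{i-1}\sim x_{i+1}$, or undoes such a deletion. A space is \emph{simply connected} if every closed walk $(x_0,\dots,x_n)$, with $n\geq1$ and $x_n=x_0$, can be turned into $(x_0,x_0)$ by elementary moves.
\end{definition}

Equivalently, the graph becomes simply connected in the topological sense when its triangles are filled in. Examples are trees, the grids $\Z^n$ with diagonal moves, and locally finite triangulations of a disc, of the Euclidean plane or of the hyperbolic plane.

The first consequence of this property is that locally consistent differences come from a globally defined function.

\begin{lemma}\label{lem:integrate}
Let $X$ be simply connected and let $K$ be a group. Let $c(x,y)\in K$ be given for all $x\sim y$, and suppose that $c(x,y)c(y,z)=c(x,z)$ whenever $x,y,z$ are pairwise adjacent (not necessarily distinct). Then the product of $c$ along every closed walk is $1$. Moreover, for every $o\in X$ there is $f\colon X\to K$ with $f(o)=1$ and $f(y)=f(x)c(x,y)$ for all $x\sim y$.
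\end{lemma}

\begin{proof}
The hypothesis gives $c(x,x)=1$ and $c(y,x)=c(x,y)^{-1}$, and says that elementary moves preserve the product along a walk. This proves the first claim. For the second, let $f(x)$ be the product along any walk from $o$ to $x$.
\end{proof}

A \emph{height function} is a map $f\colon X\to\Z$ such that $|f(x)-f(y)|\leq1$ whenever $x\sim y$. It can be described with four atomic propositions.

\begin{lemma}\label{lem:height}
Let $X$ be simply connected. Let $c\colon X\to\Z/4\Z$ satisfy $c(o)=0$, and $c(y)\neq c(x)+2$ for all $x\sim y$. Then $c$ is the reduction modulo $4$ of a height function $f$ with $f(o)=0$.
\end{lemma}

\begin{proof}
For $x\sim y$, let $\varepsilon(x,y)\in\{-1,0,1\}$ be congruent to $c(y)-c(x)$. For pairwise adjacent $x,y,z$, the integer $\varepsilon(x,y)+\varepsilon(y,z)-\varepsilon(x,z)$ is a multiple of $4$ of absolute value at most $3$, so it is $0$. Apply Lemma \ref{lem:integrate} with $K=\Z$.
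\end{proof}

The second consequence is that, in a one-ended space, level sets carry information between distant points. Let $f$ be a height function with $f(o)=0$. An \emph{ascent} of $f$ is an infinite walk starting at $o$ along which $f$ is non-decreasing and unbounded.

\begin{lemma}\label{lem:levels}
Let $X$ be simply connected and one-ended. Let $f$ be a height function such that $f(o)=0$ and $\{z:f(z)\leq n\}$ is finite for every $n$. Let $a$ be a labelling of $X$ in which adjacent points of equal height have equal labels. If $x$ and $y$ each lie on an ascent of $f$ and $f(x)=f(y)$, then $a(x)=a(y)$.
\end{lemma}

\begin{proof}
Put $n=f(x)$ and $\sigma=a(x)$. The points of height $n$ on an ascent are consecutive, so they have the same label. We may therefore assume that $x$ and $y$ are the last points of height $n$ on their ascents. Let $x'$ and $y'$ be the next points.

For $u\sim v$, let $c(u,v)\in\Z/2\Z$ be $1$ if one of $u,v$ has height $n$ and label $\sigma$ and the other has height $n+1$, and let it be $0$ otherwise. Consider three pairwise adjacent points, and suppose that $c$ is $1$ on one of their three pairs. Then their heights lie in $\{n,n+1\}$, both values occur, and all those of height $n$ have label $\sigma$. Hence $c$ is $1$ on exactly two of the three pairs. By Lemma \ref{lem:integrate}, $c$ sums to $0$ along every closed walk.

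From $x'$ and $y'$ onwards, each ascent visits infinitely many points and avoids the finite set $\{z:f(z)\leq n\}$. As $X$ is one-ended, some walk from $x'$ to $y'$ avoids this set. Form a closed walk by following the first ascent from $o$ to $x'$, then this walk, then the second ascent backwards from $y'$ to $o$. On it, $c$ vanishes except possibly on the steps $(x,x')$ and $(y',y)$. Since $c(x,x')=1$, we get $c(y',y)=1$, and so $a(y)=\sigma$.
\end{proof}

\section{High undecidability}\label{sec:high}

A \emph{tile system} $\mathcal T=(T,\Hor,\Ver,t_0)$ consists of a finite set $T$, relations $\Hor,\Ver\subseteq T^2$ and a tile $t_0\in T$. A \emph{tiling} is a map $\tau\colon\N^2\to T$ such that
\[
(\tau(i,j),\tau(i+1,j))\in\Hor \quad\text{and}\quad (\tau(i,j),\tau(i,j+1))\in\Ver
\]
for all $i,j$. It is \emph{recurring} if $\tau(i,0)=t_0$ for infinitely many $i$. The existence of a tiling is undecidable \cite{Berger}, and the existence of a recurring tiling is $\Sigma^1_1$-complete \cite{Harel}.

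We shall write $\tau(i,j)$ at position $2^i3^j$ of a word carried by a walk $\lambda$ that starts at the agent. Three height functions grow at the same speed along $\lambda$, and at speeds in the ratio $1:2:3$ along a second walk $\rho$. By Lemma \ref{lem:levels}, the letters in positions $n$, $2n$ and $3n$ can then all be read at a single point of $\rho$.

Let $\Sigma=T\times\{0,1\}$, where the bit will mark the powers of $2$, and let
\[
Q=\{((t,b),(t',b'),(t'',b''))\in\Sigma^3 : (t,t')\in\Hor,\ (t,t'')\in\Ver,\ b'\leq b\}.
\]
We use atomic propositions $l,r_0,r_1,r_2$, together with $c_k^j$ and $a_k^\sigma$ for $k\in\{1,2,3\}$, $j\in\Z/4\Z$ and $\sigma\in\Sigma$. For $\vec\jmath\in(\Z/4\Z)^3$, write $c^{\vec\jmath}$ for $c_1^{j_1}\wedge c_2^{j_2}\wedge c_3^{j_3}$. For $\vec e\in\{-1,0,1\}^3$, put
\[
\mv_{\vec e}=\bigcup_{\vec\jmath}\ \bigl(?c^{\vec\jmath}\,;\mv\,;\,?c^{\vec\jmath+\vec e}\bigr),
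\qquad\qquad \asc=\mv_{(1,1,1)}\,;\,?l .
\]
Let $\desc$ be the union of all programs $\mv_{\vec e_1};\dots;\mv_{\vec e_s}$ such that $1\leq s\leq 3$ and all three coordinates of $\vec e_1+\dots+\vec e_s$ are negative.

The formula $\phi_{\mathcal T}$ is $[\mv^\ast]$ applied to the conjunction of the following, for all $k$, $j$, $\sigma$ and $t$:
\begin{enumerate}[({A}1)]
\item exactly one of $c_k^0,\dots,c_k^3$ holds, and exactly one of the $a_k^{\sigma'}$ with $\sigma'\in\Sigma$ holds;
\item $c_k^j\to[\mv]\neg c_k^{j+2}$;
\item $c_k^j\wedge a_k^\sigma\to[\mv](c_k^j\to a_k^\sigma)$;
\item $\here\to c^{(0,0,0)}\wedge l\wedge r_0$;
\item $\dia{\desc^\ast}\here$;
\item $l\to\dia{\asc;\asc^\ast}a_1^{(t_0,1)}$;
\item $(r_0\to\dia{\mv_{(1,1,1)}}r_1)\wedge(r_1\to\dia{\mv_{(0,1,1)}}r_2)\wedge(r_2\to\dia{\mv_{(0,0,1)}}r_0)$;
\item $l\wedge a_1^\sigma\to a_2^\sigma\wedge a_3^\sigma$;
\item $r_0\wedge\neg\here\to\bigvee_{(\sigma_1,\sigma_2,\sigma_3)\in Q}\ (a_1^{\sigma_1}\wedge a_2^{\sigma_2}\wedge a_3^{\sigma_3})$;
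\item $l\wedge(c_1^1\vee c_1^3)\wedge a_1^{(t,1)}\to\dia{\mv}\here$.
\end{enumerate}
Observe that $\phi_{\mathcal T}$ is compass-free and does not depend on the space.

\begin{lemma}\label{lem:sound}
If $\phi_{\mathcal T}$ is satisfiable on a simply connected, one-ended space, then $\mathcal T$ has a recurring tiling.
\end{lemma}

\begin{proof}
Let $o$ be the position of the agent. By (A1), (A2), (A4) and Lemma \ref{lem:height}, there are height functions $f_1,f_2,f_3$ vanishing at $o$ such that $c_k^j$ holds at $x$ iff $f_k(x)\equiv j \pmod 4$. It follows that $\mv_{\vec e}$ leads from $x$ to $y$ iff $x\sim y$ and $f_k(y)-f_k(x)=e_k$ for all $k$. Let $a_k(x)$ be the unique $\sigma$ such that $a_k^\sigma$ holds at $x$. By (A3), adjacent points with the same value of $f_k$ have the same value of $a_k$.

Each execution of $\desc$ covers a distance of at most $3$ and lowers every $f_k$ by at least $1$. Hence (A5) gives $d(o,x)\leq 3f_k(x)$ for all $x$, and the sets $\{x:f_k(x)\leq n\}$ are finite. So Lemma \ref{lem:levels} applies to each pair $f_k,a_k$.

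By (A4) and repeated use of (A6), there is a walk $o=\lambda_0,\lambda_1,\dots$ of points satisfying $l$, such that $f_k(\lambda_n)=n$ for all $k$ and $n$, and $a_1(\lambda_n)=(t_0,1)$ for infinitely many $n$. By (A8), the three labels of $\lambda_n$ agree. Call their common value $W(n)=(t(n),b(n))$.

By (A4) and (A7), there is a walk $o=\rho_0,\rho_1,\dots$ along which each $f_k$ is non-decreasing, such that $\rho_{3n}$ satisfies $r_0$ and $f_k(\rho_{3n})=kn$. Both walks are ascents of each $f_k$, so Lemma \ref{lem:levels} yields
\[
a_k(\rho_{3n})=a_k(\lambda_{kn})=W(kn)\qquad (k=1,2,3).
\]
For $n\geq1$ we have $\rho_{3n}\neq o$, and so $(W(n),W(2n),W(3n))\in Q$ by (A9). Therefore $\tau(i,j)=t(2^i3^j)$ is a tiling.

It remains to check recurrence. Suppose that $n\geq 1$ and $b(n)=1$, and write $n=2^in'$ with $n'$ odd. By the definition of $Q$, $b(n')=1$. By (A10), $\lambda_{n'}\sim o$, so $n'=f_1(\lambda_{n'})\leq1$. Thus the infinitely many $n\geq1$ with $W(n)=(t_0,1)$ are powers of $2$, and $\tau$ is recurring.
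\end{proof}

\begin{lemma}\label{lem:complete}
If $\mathcal T$ has a recurring tiling, then $\phi_{\mathcal T}$ is satisfiable on every space that contains a geodesic line.
\end{lemma}

\begin{proof}
Let $\tau$ be the tiling and $\gamma$ the line. Place the agent at $o=\gamma(0)$, write $|x|=d(o,x)$, and put
\[
\beta(x)=\min_{s\in\Z}\ \bigl(s+d(x,\gamma(s))\bigr).
\]
The minimum exists, since each term is an integer that is at least $s+|s|-|x|\geq-|x|$. The map $\beta$ is a height function, being a minimum of height functions, and $\beta(\gamma(s))=s$. Define
\[
\hat f_k(x)=\frac{(3+k)\,|x|-(3-k)\,\beta(x)}{6},\qquad f_k(x)=\lceil\hat f_k(x)\rceil .
\]
Between adjacent points $\hat f_k$ changes by at most $1$, so $f_k$ is a height function. For $n\geq0$ we have
\begin{equation}\label{eq:line}
f_k(\gamma(-n))=n,\qquad f_k(\gamma(n))=\lceil kn/3\rceil .
\end{equation}
A step that lowers $|x|$ lowers $\hat f_k$ by at least $k/3\geq1/3$. Hence $f_k(x)\geq1$ for $x\neq o$. Moreover, from any $x\neq o$, taking $\min(3,|x|)$ steps along a shortest walk to $o$ lowers all of $f_1,f_2,f_3$.

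For $n=2^i3^jn'$ with $n'$ prime to $6$, let $W(n)=(\tau(i,j),b)$, where $b=1$ iff $n$ is a power of $2$. Choose $W(0)$ arbitrarily. Make $c_k^j$ true at $x$ iff $f_k(x)\equiv j\pmod 4$, and $a_k^\sigma$ true at $x$ iff $W(f_k(x))=\sigma$. Make $l$ true exactly at the points $\gamma(-n)$, and $r_j$ exactly at the points $\gamma(3n+j)$, for $n\geq0$.

Conditions (A1)--(A4) are immediate, and (A5) follows from the observation about shortest walks. The other conditions follow from \eqref{eq:line}. At $\gamma(-n)$ all three labels are $W(n)$, which gives (A8) and, as $\tau$ is recurring, (A6). The only odd power of $2$ is $1$, which gives (A10). From $\gamma(3n)$ to $\gamma(3n+3)$ the successive increments of $(f_1,f_2,f_3)$ are $(1,1,1)$, $(0,1,1)$ and $(0,0,1)$, which gives (A7). Finally, the labels at $\gamma(3n)$ are $W(n)$, $W(2n)$ and $W(3n)$, which gives (A9).
\end{proof}

The two lemmas together prove our first theorem.

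\begin{theorem}\label{thm:high}
Let $X$ be a simply connected, one-ended space that contains a geodesic line. Then satisfiability on $X$ of compass-free formulas with one agent is $\Sigma^1_1$-hard. The same holds over every non-empty class of such spaces.
\end{theorem}

No homogeneity, computability or bound on the degrees is assumed. The paths $\N$ and $\Z$ are simply connected and have decidable $\MSO$ theories, so neither the line nor one-endedness can be dropped from the statement.

\section{Classes of spaces and bounded models}\label{sec:classes}

Theorem \ref{thm:high} says nothing about finite environments or about bounded models. In this section we give a second reduction, which applies to every class of simply connected spaces that is not uniformly tree-like.

A \emph{tree decomposition} of $X$ assigns a subset of $X$, called a bag, to each node of a tree. Any two adjacent points must lie in a common bag, and the nodes whose bags contain a given point must form a subtree. The \emph{tree-width} of $X$ is the least $k$ for which the bags can all have at most $k+1$ points. The \emph{tree-length} of $X$ \cite{DG} is the least $k$ for which the bags can all have diameter at most $k$ in the distance of $X$. Either may be infinite.

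\begin{definition}
A \emph{detour of size $k$} consists of points $o,x,y$ with $d(o,x)=d(o,y)=n$ for some $n$ and $d(x,y)\geq k$, together with a walk from $x$ to $y$ that avoids $B(o,n-1)$.
\end{definition}

The next lemma is the layering construction of \cite{CD,DG}.

\begin{lemma}\label{lem:detour}
Let $k\geq 1$. A space of tree-length greater than $k+1$ has a detour of size $k$.
\end{lemma}

\begin{proof}
Suppose that there is no such detour. Fix $o$, and call $d(o,z)$ the level of $z$. Take as nodes the pairs $(n,C)$, where $C$ is a connected component of the set of points of level at least $n$. Let $(n+1,C')$ be a child of $(n,C)$ if $C'\subseteq C$. The bag of $(n,C)$ consists of the points of $C$ of level $n$, together with their neighbours of level $n-1$.

Adjacent points share a bag. A point of level $n$ lies in the bag of exactly one node $(n,C)$, and otherwise only in bags of children of that node. So this is a tree decomposition. The points of $C$ of level $n$ are at mutual distance at most $k-1$, so every bag has diameter at most $k+1$.
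\end{proof}

We recall a standard fact about groups.

\begin{lemma}\label{lem:rips}
If $G$ is finitely presented and $S$ is a generating set, then $\Cay(G,S^\ell)$ is simply connected for all sufficiently large $\ell$.
\end{lemma}

\begin{proof}
Take a finite presentation over $S$ that includes the relators $1$ and $ss^{-1}$ for $s\in S$, and let $\ell$ bound the lengths of the relators. By inserting points, a closed walk in $\Cay(G,S^\ell)$ becomes a closed walk in $\Cay(G,S)$ whose first step is stationary. The word read along the rest of it can be reduced to the empty word by inserting and deleting relators. The points visited by a relator are pairwise adjacent in $\Cay(G,S^\ell)$, so each insertion or deletion is a sequence of elementary moves.
\end{proof}

By the Novikov--Boone theorem \cite[Chapter 12]{Rotman}, there are a finitely presented group $K_0$ and a computable sequence of words $u_i$ such that $u_i=1$ in $K_0$ iff the $i$-th Turing machine halts. Let $K$ be the free product of $K_0$ with an infinite cyclic group $\langle\zeta\rangle$. By the normal form theorem for free products,
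\begin{equation}\label{eq:promise}
u_i\zeta u_i^{-1}\zeta^{-1}\ \text{ is $1$ if machine $i$ halts, and has infinite order otherwise.}
\end{equation}
Using Lemma \ref{lem:rips}, fix a generating set $F$ of $K$ such that $\Cay(K,F)$ is simply connected, and put $E=F^2$. We first describe differences in $K$ by finitely many labels, in the manner of \cite{Cohen}.

\begin{lemma}\label{lem:palette}
There are a finite set $P$, a partial map $\delta\colon P\times P\to E$ and a map $\chi\colon K\to P$ such that:
\begin{enumerate}[(i)]
\item $\delta(p,p')\,\delta(p',p'')=\delta(p,p'')$ whenever all three are defined;
\item $\delta(\chi(g),\chi(ge))=e$ for all $g\in K$ and $e\in E$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose greedily a colouring $\kappa$ of $K$ with finitely many colours, in which distinct points at distance at most $8$ in $\Cay(K,F)$ get different colours. Let $P$ be the set of injective maps from $E^2=F^4$ to the colours. Put $\delta(p,p')=e$ if $p'(b)=p(eb)$ for all $b\in E$. There is at most one such $e$, because $p(e)=p'(1)$ and $p$ is injective.

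If $\delta(p,p')=e$, $\delta(p',p'')=e'$ and $\delta(p,p'')=e''$, then $p(ee')=p'(e')=p''(1)=p(e'')$. So $ee'=e''$, which is (i). For (ii), put $\chi(g)(b)=\kappa(gb)$.
\end{proof}

Take an atomic proposition $v_p$ for each $p\in P$ other than $\chi(1)$, and let $v_{\chi(1)}$ abbreviate the statement that none of them holds. For $e\in E$, put
\[
\nv_e=\bigcup_{\delta(p,p')=e}\bigl(?v_p\,;\mv\,;\,?v_{p'}\bigr).
\]
Let $w=w_1\cdots w_m$ be a non-empty word over $F$, and let $q$ be either $\here$ or a fresh atomic proposition. The formula $\psi_w(q)$ is $q\wedge[\mv^\ast]\theta$, where $\theta$ is the conjunction of:
\begin{enumerate}[({B}1)]
\item exactly one $v_p$ holds;
\item $v_p\to[\mv]\neg v_{p'}$, for all $p,p'$ such that $\delta(p,p')$ is undefined;
\item $q\to\dia{\nv_{w_1};\dots;\nv_{w_m};\nv_1^\ast}\,q$.
\end{enumerate}

\begin{lemma}\label{lem:order}
Suppose that $\psi_w(q)$ is satisfied in a model on a simply connected space, and that $q$ holds at only finitely many points. Then $w$ has finite order in $K$.
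\end{lemma}

\begin{proof}
Let $p(x)$ be the label of $x$ given by (B1). By (B2), $c(x,y)=\delta(p(x),p(y))$ is defined for all $x\sim y$. By Lemma \ref{lem:palette}(i) and Lemma \ref{lem:integrate}, its product along any closed walk is $1$. By (B3), from each point satisfying $q$ there is a walk with product $w$ to a point satisfying $q$. The set of these points is finite and non-empty, so some concatenation of $s\geq1$ such walks is closed. Hence $w^s=1$.
\end{proof}

For the converse, we lay out a contraction of $w$ on a square, and pull it back to the space along two distance functions.

\begin{lemma}\label{lem:fill}
Suppose that $w=1$ in $K$. Then there is $k$ such that, on every space with a detour of size $k$, the formula $\psi_w(q)$ is satisfied in a bounded model in which $q$ holds at exactly one point.
\end{lemma}

\begin{proof}
The walk $U_0=(1,w_1,w_1w_2,\dots,w_1\cdots w_m)$ in $\Cay(K,F)$ is closed. Choose walks $U_1,\dots,U_r=(1,1)$, each obtained from the preceding one by an elementary move. Let $L$ exceed $r$ and the lengths of $U_0,\dots,U_r$. Extend each $U_j$ by repeating its final point $1$ forever, and let $U_j$ be constantly $1$ for $j>r$. Write $u(i,j)$ for the $i$-th point of $U_j$, counting from $0$.

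We have $u(i,j)\sim u(i+1,j)$. An elementary move shifts part of a walk by one position, so also $u(i,j)\sim u(i,j+1)$. Consequently,
\begin{equation}\label{eq:square}
u(i,j)^{-1}u(i',j')\in E\quad\text{whenever } |i-i'|\leq1 \text{ and } |j-j'|\leq1.
\end{equation}
Furthermore, $u(i,j)=1$ if $i=0$, if $i=L$, or if $j=L$.

Put $k=3L$, and let $o,x,y$ form a detour of size $k$ in a space $X$, with $n=d(o,x)$. Since $2n\geq d(x,y)\geq3L$, we have $n>L$. Take shortest walks $(x_0,\dots,x_n)$ from $o$ to $x$ and $(y_0,\dots,y_n)$ from $o$ to $y$, and let $I=\{x_{n-L},\dots,x_n\}$. Define
\begin{align*}
\xi(z)&=\min\bigl(L,\ \max(0,\ d(o,z)-n+L)\bigr),\\
\eta(z)&=\min\bigl(L,\ d(z,I)\bigr),\\
f(z)&=u(\xi(z),\eta(z)).
\end{align*}
Both $\xi$ and $\eta$ are height functions, so \eqref{eq:square} gives $f(z)^{-1}f(z')\in E$ for $z\sim z'$. Give each point $z$ the label $\chi(f(z))$, and let $q$ hold only at $x_{n-L}$. The model is bounded, because $f(z)=1$ when $d(z,I)\geq L$. Condition (B1) is clear. By Lemma \ref{lem:palette}(ii), (B2) holds, and $\nv_e$ leads from $z$ to $z'$ iff $z\sim z'$ and $f(z')=f(z)e$.

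It remains to check (B3). We have $f(x_{n-L+i})=u(i,0)$ for $0\leq i\leq L$. So the program $\nv_{w_1};\dots;\nv_{w_m}$ leads from $x_{n-L}$ to $x_{n-L+m}$. From there, continue to $x$, follow the detour to $y$, go back to $o$ through the $y_i$, and go to $x_{n-L}$ through the $x_i$. The map $f$ is $1$ on the whole of this return walk:
\begin{itemize}
\item from $x_{n-L+m}$ to $x$, because $u(i,0)=1$ for $i\geq m$;
\item on the detour, because $\xi=L$ there;
\item at $y_i$ with $i\geq n-L$, because $d(y_i,I)\geq d(x,y)-2L\geq L$;
\item at $y_i$ and $x_i$ with $i\leq n-L$, because $\xi=0$ there.
\end{itemize}
Thus the return walk is an execution of $\nv_1^\ast$, as required.
\end{proof}

\begin{theorem}\label{thm:seese}
Let $\mathcal C$ be a class of simply connected spaces, finite or infinite, whose tree-lengths have no common finite bound. For the compass-free language, both of the following problems are $\Sigma^0_1$-hard:
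\begin{enumerate}[(i)]
\item satisfiability of formulas with one agent in models on spaces of $\mathcal C$;
\item satisfiability of agent-free formulas in bounded models on spaces of $\mathcal C$.
\end{enumerate}
In both cases, the set of valid formulas is not c.e.
\end{theorem}

\begin{proof}
Given $i$, write the element in \eqref{eq:promise} as a word $w$ over $F$. Take $q=\here$ for (i), and an atomic proposition for (ii). If machine $i$ halts, then $\psi_w(q)$ is satisfiable by Lemmas \ref{lem:detour} and \ref{lem:fill}. Otherwise it is unsatisfiable by Lemma \ref{lem:order}, since $q$ holds at only finitely many points in every model under consideration.
\end{proof}

When the degrees are bounded, bags of bounded diameter have bounded size. So the conclusion of Seese's theorem follows from a much weaker logical hypothesis.

\begin{corollary}\label{cor:seese}
Let $\mathcal C$ be a class of simply connected spaces with a common bound on their degrees. If the compass-free formulas with one agent that are valid over $\mathcal C$ form a c.e.\ set, then $\mathcal C$ has bounded tree-width.
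\end{corollary}

The lower bound in Theorem \ref{thm:seese} cannot be raised in general, since satisfiability over a c.e.\ class of finite spaces is c.e. Nor can simple connectivity be dropped:

\begin{proposition}
Satisfiability of compass-free formulas over the class of all spaces is decidable, for any number of agents.
\end{proposition}

\begin{proof}
Apply the usual filtration for $\PDL$ \cite{HKT} through the Fischer--Ladner closure of the formula together with the positional atoms. Two classes are adjacent if they have adjacent members. This relation is reflexive, symmetric and connected, and each positional atom holds in exactly one class. So a satisfiable formula has a model on a space of at most exponential size.
\end{proof}

Let us add that triangles are only a convenience. Let $X^\ell$ be the space on $X$ in which points at distance at most $\ell$ are adjacent. Theorems \ref{thm:high} and \ref{thm:seese} remain true if we only assume that the spaces $X^\ell$ are simply connected, for one fixed $\ell$. Indeed, the move program of $X^\ell$ is the $\ell$-fold composition of $\mv$. Moreover, $X^\ell$ inherits one-endedness and the existence of a geodesic line from $X$, and its tree-length is at least $1/\ell$ times that of $X$. This covers the grids without diagonal moves.

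\section{Homogeneous spaces}\label{sec:groups}

For homogeneous spaces, the lower bounds above meet the known upper bounds. Recall that a group is \emph{virtually free} if it has a free subgroup of finite index; finite groups are included. A finitely generated group is \emph{one-ended} if one, equivalently each, of its Cayley graphs is. We use the following published results.
\begin{enumerate}[({F}1)]
\item A finitely presented group that is not virtually free has a finitely presented, one-ended subgroup. Indeed, by Dunwoody's accessibility theorem \cite{Dunwoody}, it is the fundamental group of a finite graph of groups whose edge groups are finite and whose vertex groups are finite or one-ended. The vertex groups are finitely presented, and if they are all finite then the group is virtually free (see \cite{DK}).
\item Every Cayley graph of an infinite, finitely generated group contains a geodesic line (see \cite{DK}).
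\item The labelled Cayley graph of a finitely generated virtually free group has a decidable $\MSO$ theory \cite{MS}.
\item A connected graph of bounded degree and finite tree-width, on which the automorphism group has finitely many orbits, has a decidable $\MSO$ theory \cite{KL}.
\end{enumerate}

\begin{lemma}\label{lem:mso}
Satisfiability on a space or on a labelled Cayley graph reduces to its $\MSO$ theory, both for arbitrary and for bounded models.
\end{lemma}

\begin{proof}
Reflexive transitive closure is definable in $\MSO$, so programs and formulas translate into $\MSO$ by induction. We then quantify existentially over the positions of the agents and over the truth sets of the atomic propositions that occur.

For bounded models we must also express finiteness. A set is finite iff it is contained in a connected set that includes no induced one-way infinite path. For the non-trivial direction, apply K\"onig's lemma to the shortest paths from a fixed point inside an infinite connected set. An induced one-way infinite path is a connected set in which one point has exactly one neighbour other than itself and all other points have exactly two. This is expressible in $\MSO$.
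\end{proof}

\begin{theorem}\label{thm:groups}
Let $G$ be a finitely presented group and let $S$ be a generating set.
\begin{enumerate}[(i)]
\item If $G$ is virtually free, then satisfiability for $\DLS(G,S)$ is decidable, for any number of agents, both over all models and over bounded models.
\item If $G$ is not virtually free, then satisfiability for $\DLS(G,S)$ with at least one agent is $\Sigma^1_1$-complete. Moreover, the agent-free formulas valid in bounded models do not form a c.e.\ set.
\end{enumerate}
\end{theorem}

\begin{proof}
Item (i) follows from (F3) and Lemma \ref{lem:mso}.

For (ii), we begin with the upper bound. The word problem of $G$ is c.e., so its labelled Cayley graph has an arithmetical presentation. A formula is satisfiable iff one can assign a set of points to each of its subformulas, including those in tests, so that the truth conditions hold and the formula itself gets a non-empty set. These requirements are arithmetical in the chosen sets. So satisfiability is in $\Sigma^1_1$.

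For the lower bounds, (F1) and Lemma \ref{lem:rips} give a one-ended subgroup $H$ and a generating set $S_H$ of $H$ such that $X=\Cay(H,S_H)$ is simply connected. By (F2), $X$ contains a geodesic line $\gamma$. It also has detours of every size: for $n\geq1$, the points $\gamma(n)$ and $\gamma(-n)$ are at distance $2n$, and both lie in the unique infinite component of the complement of $B(\gamma(0),n-1)$.

Write each element of $S_H$ as a word over $S$, regarded as a program. Substitute the union of these programs for $\mv$ in $\phi_{\mathcal T}$, and in $\psi_w(q)$ with $q$ an atomic proposition. A model on $X$ of either formula gives a model on $G$ of its translation, by making all atomic propositions false outside $H$. Conversely, the truth of a translated formula at $g$ depends only on the coset $gH$, which is a copy of $X$. In the case of $\phi_{\mathcal T}$, the agent lies in this coset by (A5). So restriction to $gH$ gives a model on $X$. Both operations preserve boundedness.

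Hence $\Sigma^1_1$-hardness follows from Lemmas \ref{lem:sound} and \ref{lem:complete}. The claim about bounded models follows from \eqref{eq:promise} and Lemmas \ref{lem:order} and \ref{lem:fill}.
\end{proof}

In particular, for a finitely presented group and at least one agent, $\DLS(G,S)$ is recursively axiomatizable iff it is decidable, iff $G$ is virtually free. A similar equivalence holds without a compass.

\begin{corollary}
Let $X$ be a simply connected space on which the automorphism group has finitely many orbits. The following are equivalent: (i)~satisfiability on $X$ of compass-free formulas with one agent is decidable; (ii)~$X$ has finite tree-width; (iii)~the $\MSO$ theory of $X$ is decidable.
\end{corollary}

\begin{proof}
The space has bounded degree. So (i) implies (ii) by Corollary \ref{cor:seese}, (ii) implies (iii) by (F4), and (iii) implies (i) by Lemma \ref{lem:mso}.
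\end{proof}

\section{Agent-free fragments}\label{sec:agentfree}

In Section \ref{sec:high}, the agent served to give the height functions a single origin. Under a geometric assumption, local conditions can do this instead.

Following Cannon \cite{Cannon}, a group is \emph{almost convex} if it has a Cayley graph with the following property. For every $j$ there is $C$ such that, for all $n$, any two points of $B(1,n)$ at distance at most $j$ are joined inside $B(1,n)$ by a walk of length at most $C$. Such a group is finitely presented \cite{Cannon}.

The \emph{seeded domino problem} for $G$ takes as input a finite alphabet, a finite set of forbidden patterns on the edges of a Cayley graph, and a letter. It asks whether some colouring of $G$ avoids the patterns and has that letter at $1$. Its decidability does not depend on the generating set, and does not change if patterns on arbitrary finite windows are allowed \cite[Lemma 12 and its proof]{Bitar}. Bitar conjectures that it is decidable only for virtually free groups \cite[Conjecture 21]{Bitar}.

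Let $G$ be one-ended and almost convex, with generating set $S_0$ as in the definition. By Lemma \ref{lem:rips}, choose $S=S_0^\ell$ so that $X=\Cay(G,S)$ is simply connected. Every ball for $S$ is a ball for $S_0$, so $X$ also has the property above. Fix its constant $C$ for $j=3$.

In this section we read $\here$ as an ordinary atomic proposition. If $\here$ holds at $o$ and (A1), (A2) and (A4) hold everywhere, we obtain height functions $f_1,f_2,f_3$ vanishing at $o$, as before. Consider three further conditions on a point $x$:
\begin{enumerate}[({C}1)]
\item $\here\to[s]c_3^1$, for all $s\in S\setminus\{1\}$;
\item $\neg\here\to\dia{\desc}\top\wedge\bigvee_{\vec e\,:\,e_3=-1}\dia{\mv_{\vec e}}\top$;
\item for each $g\in S^3$, there is a walk of length at most $C$ from $x$ to $xg$ on which $f_3$ is at most $\max(f_3(x),f_3(xg))$.
\end{enumerate}
Differences of height along a walk can be read from the residues modulo $4$. So (C3) is expressed by a fixed Boolean combination of formulas $[s_1]\cdots[s_i]c_3^j$ with $i\leq C$. None of the three conditions uses iteration.

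\begin{lemma}\label{lem:convex}
Suppose that $\here$ holds at $o$, and that (A1), (A2), (A4) and (C1)--(C3) hold everywhere in $X$. Then $\here$ holds only at $o$, and (A5) holds everywhere.
\end{lemma}

\begin{proof}
By (A4) and (C1), if $\here$ holds at $z$ then $f_3$ has the value $f_3(z)+1$ at every neighbour of $z$ other than $z$. We show by induction on $n\geq0$ that $f_3$ agrees with $d(o,\cdot)$ on $B(o,n+1)$. The case $n=0$ has just been observed.

Assume the claim for $n$, and let $d(o,z)=n+2$. Choose $x\sim y\sim z$ with $d(o,x)=n$ and $d(o,y)=n+1$. Suppose that $f_3(z)\neq n+2$, so that $f_3(z)\in\{n,n+1\}$. If $f_3(z)=n$, put $z'=z$. If $f_3(z)=n+1=f_3(y)$, then $\here$ fails at $z$, and (C2) gives $z'\sim z$ with $f_3(z')=n$. In both cases, $z'\notin B(o,n)$ and $d(x,z')\leq3$. By (C3), some walk from $x$ to $z'$ has $f_3\leq n$ throughout. But this walk contains a point at distance $n+1$ from $o$, where $f_3=n+1$. This contradiction completes the induction.

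Thus $f_3=d(o,\cdot)$. Every point other than $o$ has a lower neighbour, so $\here$ holds only at $o$. By (C2), $\desc$ can be executed at every other point. Each execution lowers the non-negative function $f_3$, so (A5) follows.
\end{proof}

\begin{theorem}\label{thm:convex}
Let $G$ be a one-ended almost convex group. For every generating set $S'$, satisfiability of agent-free formulas of $\DLS(G,S')$ is $\Sigma^1_1$-complete. Moreover, the seeded domino problem for $G$ is undecidable.
\end{theorem}

\begin{proof}
Each element of $S$ is a program over $S'$, so we may work with $S$. Membership in $\Sigma^1_1$ was shown in the proof of Theorem \ref{thm:groups}. Let $\phi'_{\mathcal T}$ be $\here\wedge[\mv^\ast]\theta$, where $\theta$ is the conjunction of (A1)--(A10) and (C1)--(C3).

If $\phi'_{\mathcal T}$ is satisfiable, then by Lemma \ref{lem:convex} the proposition $\here$ behaves as a positional atom. So $\mathcal T$ has a recurring tiling by Lemma \ref{lem:sound}. Conversely, given a recurring tiling, take the model built in Lemma \ref{lem:complete} along a geodesic line supplied by (F2). In it $f_3=d(o,\cdot)$. It therefore satisfies (C1) and (C2), and it satisfies (C3) by almost convexity. This proves $\Sigma^1_1$-hardness.

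Now delete (A5) from $\theta$, and replace (A6) by $l\to\dia{\asc}\top$. The resulting formula is satisfiable iff $\mathcal T$ has a tiling. Indeed, Lemma \ref{lem:convex} restores (A5), and the new condition still produces the walk $\lambda$. So the proof of Lemma \ref{lem:sound}, without its last paragraph, yields a tiling. In the other direction, Lemma \ref{lem:complete} used recurrence only for (A6).

The new $\theta$ is iteration-free, so it amounts to a finite set of forbidden patterns on a window that does not depend on $\mathcal T$. Its letters are the sets of atomic propositions occurring in $\theta$. Trying each letter that contains $\here$ as the seed reduces the tiling problem to the seeded domino problem for $G$.
\end{proof}

\section{Perspectives}\label{sec:perspectives}

We close with the two assumptions of Theorem \ref{thm:groups} that we have not been able to remove.

\paragraph{The agent} Over arbitrary models, we removed the agent only for one-ended almost convex groups. Without almost convexity, our local conditions do not exclude a second origin far away, and the sets $\{x:f_k(x)\leq n\}$ may be infinite. We do not know whether agent-free satisfiability is undecidable on every finitely presented group that is not virtually free. This would follow from the Ballier--Stein conjecture for finitely presented groups, which our results do not settle.

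\paragraph{Finite presentation} The theorem of Kuske and Lohrey holds for all finitely generated groups. The lower bounds of Theorem \ref{thm:groups}(ii) hold, with the same proof, for every finitely generated group that has a finitely presented, one-ended subgroup. For other groups Lemma \ref{lem:integrate} is not available, and the construction of \cite{BartholdiSalo} suggests that the dichotomy may fail. We leave open whether some finitely generated group that is not virtually free has a decidable dynamic logic with one agent.

\end{document}
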